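# Tight Logarithmic Factors for Best-of-Both-Worlds Online Learning with Directed Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly observable feedback graphs, Ito, Tsuchiya and Honda (2022) gave an algorithm with nearly minimax adversarial regret and with regret $O(\alpha(\ln T)^3/\Delta)$ under a self-bounding constraint with gap $\Delta$. Their bound replaced the clique covering number $\theta$ of earlier work by the independence number $\alpha$. We show that the exponent $3$ cannot be lowered, and that a logarithmic dependence on $\theta$ remains. Let $K$ be the number of vertices and $M\le\theta$ the size of a largest acyclic vertex set. For $\alpha\le K^{0.99}$, in the worst case over graphs with these parameters, the smallest regret compatible with an adversarial guarantee has order
$$\frac{\alpha}{\Delta}\cdot\ln K\cdot\Big(1+\ln\min\Big\{\frac M\alpha,\frac1\Delta\Big\}\Big)\cdot\ln T .$$
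The lower bound uses gaps that vary over time but never fall below $\Delta$. The upper bound holds for every strongly observable graph and improves that of Dann, Wei and Zimmert (2023). It is attained by follow-the-regularized-leader with learning-rate updates that are passed backwards along the edges of the graph.

## 1 Introduction

In *online learning with feedback graphs* (Mannor and Shamir, 2011), a player repeatedly chooses a vertex of a directed graph $G$ on $K$ vertices. The player pays the loss of that vertex and sees the losses of its out-neighbors. Multi-armed bandits and prediction with expert advice are special cases. For strongly observable graphs, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{\alpha T})$, where $\alpha$ is the independence number (Alon et al., 2015).

A best-of-both-worlds (BOBW) algorithm combines an adversarial guarantee with much smaller regret when one action leads the others by a gap $\Delta$. For undirected graphs, Erez and Koren (2021) obtained $O(\theta\,\mathrm{polylog}(T)/\Delta)$, where $\theta$ is the clique covering number, and asked whether $\alpha$ could take the place of $\theta$. Ito et al. (2022) answered positively, also for directed graphs, with the bound $O(\alpha(\ln T)^3/\Delta)$ for $T\ge K^3$. Their bound holds in every environment that satisfies a *self-bounding constraint*, a class that includes the stochastic environments.

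Later work reduced the bound to $O(\alpha\ln(eK/\alpha)\ln T/\Delta)$ for undirected graphs (Ito et al., 2024). For directed graphs, the best bound we know of is
$$O\big(\min\{\tilde\alpha,\ \alpha\ln K\}\ln K\ln T/\Delta\big),$$
where $\tilde\alpha$ is the strong independence number (Dann et al., 2023). When $K$ is polynomial in $T$, this can still contain three logarithms. We determine when the third one is needed and what it depends on.

### 1.1 Contributions of this study

Let $M$ be the largest size of a vertex set that induces no directed cycle other than self-loops. Graphs with all self-loops satisfy $\alpha\le M\le\tilde\alpha\le\theta\le K$. For $\varepsilon\in(0,1]$, put
$$\Lambda_\varepsilon=1+\ln\min\{M/\alpha,\ 1/\varepsilon\},\qquad \Lambda_0=1+\ln(M/\alpha).$$

**Theorem 1 (lower bound, informal).** *Let $\alpha<M\le K\le T^{1/3}$ and $T^{-1/5}\le\Delta\le1/80$, with $T$ large. There are a graph with these parameters and $\theta=M$, and an environment in which one action leads by at least $\Delta$ in expectation in every round, with the following property. Every algorithm whose adversarial regret is at most $T^{3/4}$ has, in this environment,*
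$$R_T=\Omega\Big(\frac{\alpha\Lambda_\Delta\ln(eK/\alpha)\ln T}{\Delta}\Big).$$

**Theorem 2 (upper bound, informal).** *For every strongly observable graph, one algorithm has $R_T=O(\sqrt{\alpha\Lambda_0T\ln K})$ in adversarial environments and*
$$R_T=O\Big(\frac{\alpha\Lambda_\Delta\ln K\ln T}{\Delta}\Big)$$
*under a self-bounding constraint with gap $\Delta$. It needs neither $T$ nor $\Delta$.*

**Table 1.** Regret bounds up to constant factors, for $T\ge K^3$. Here $\alpha'=\min\{\tilde\alpha,\alpha\ln K\}$.

| graphs | reference | adversarial | self-bounding constraint |
|---|---|---|---|
| undirected | Ito et al. (2024) | $\sqrt{\alpha T\ln(eK/\alpha)}$ | $\alpha\ln(eK/\alpha)\ln T/\Delta$ |
| directed | Ito et al. (2022) | $\sqrt{\alpha T(\ln T)^3}$ | $\alpha(\ln T)^3/\Delta$ |
| directed | Dann et al. (2023) | $\sqrt{\alpha' T\ln K}$ | $\alpha'\ln K\ln T/\Delta$ |
| directed | **this work, upper bound** | $\sqrt{\alpha\Lambda_0T\ln K}$ | $\alpha\Lambda_\Delta\ln K\ln T/\Delta$ |
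| directed | **this work, lower bound** | $\sqrt{\alpha\Lambda_0T\ln(eK/\alpha)}$ | $\alpha\Lambda_\Delta\ln(eK/\alpha)\ln T/\Delta$ |

The two theorems match whenever $\alpha\le K^{0.99}$. For $M=K=\lfloor T^{1/3}\rfloor$, $\alpha\le\sqrt K$ and $\Delta=T^{-1/5}$, the lower bound is $\Omega(\alpha(\ln T)^3/\Delta)$. Thus the three logarithms in the guarantee of Ito et al. (2022) are all necessary. For $\alpha=1$, the hard graph is the total order that they use to separate $\alpha$ from $\theta$.

In terms of finer parameters, their guarantee can be improved. Theorem 2 replaces the factor $\min\{\tilde\alpha/\alpha,\ln K\}$ of Dann et al. (2023) by at most $1+\ln(\tilde\alpha/\alpha)$. For a random tournament with self-loops, where $\tilde\alpha=K$ and $M=O(\ln K)$ with high probability, that factor falls from $\ln K$ to $O(\ln\ln K)$ in both regimes. The results also sharpen the answer to the question of Erez and Koren: on directed graphs with small gaps, $\theta$ can be replaced by $\alpha\ln(e\theta/\alpha)$, and by nothing of smaller order.

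**Remark 1.** The hard environment has independent losses that are not identically distributed. Theorem 1 therefore limits every guarantee that holds under a self-bounding constraint, but it does not exclude better bounds for i.i.d. losses alone. It provides one hard graph for each triple $(\alpha,M,K)$, and other graphs with the same parameters may be easier. We leave open the difference between $\ln K$ and $\ln(eK/\alpha)$ when $\alpha=K^{1-o(1)}$.

### 1.2 Techniques employed in this study

In the lower bound, actions form chains of blocks, and each block observes the later ones. Each block has a deadline, and its gap rises in inverse proportion to the time that remains. Consecutive blocks then differ in cost, so the player pays separately for observing each of them. The total loss that a block accumulates before its deadline is only a harmonic sum, so the player cannot afford to ignore it. Rest periods make the blocks competitive again, which lets us repeat the construction on order $\ln T$ time scales.

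In the upper bound, each scale of observation probability contributes $O(\alpha)$ to the variance of the loss estimates. A common learning rate handles the first $O(\Lambda_0)$ scales. When an action is observed more rarely than that, we lower the learning rates of all its in-neighbors. This is cheap because those in-neighbors have little probability. Over time it also controls the variance, because too many such updates to actions with high learning rates would produce an acyclic set larger than $M$.

## 2 Related work

Alon et al. (2017) proved the adversarial bound $O(\sqrt{MT\ln K})$ and observed that total orders make importance-weighted estimates highly variable. Lemma 3 below is a time-ordered version of their greedy construction of an acyclic set. Zimmert and Lattimore (2019) and Eldowa et al. (2023) applied Tsallis entropy with exponent close to one to graph feedback. For undirected graphs, Chen et al. (2024) showed that the factor $\ln(K/\alpha)$ is necessary in the worst-case minimax regret.

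We use the self-bounding technique of Gaillard et al. (2014), Wei and Luo (2018) and Zimmert and Seldin (2021). Our common learning rate follows the stability-penalty matching of Ito et al. (2024). Action-dependent learning rates appear, for example, in Jin et al. (2023). To our knowledge, passing their updates along edges is new.

Hiding a change in one of many geometrically growing phases is an idea of Auer and Chiang (2016). A recent preprint on linear bandits (arXiv:2612.50364) also uses a worst-case guarantee to force exploration in order $\ln T$ windows, starting from a stationary environment. The factor $\Lambda_\Delta$ in our lower bound comes from the moving gaps.

## 3 Problem setting and known results

Let $G=(V,E)$ be a known directed graph with $|V|=K\ge2$. Write $N^{\rm in}(i)$ and $N^{\rm out}(i)$ for the in- and out-neighborhoods of $i$. Call $i$ *looped* if $(i,i)\in E$. We assume that $G$ is *strongly observable*: every vertex that is not looped has $N^{\rm in}(i)=V\setminus\{i\}$.

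The number $\alpha$ is the largest size of a set with no edge between distinct vertices. The number $\tilde\alpha$ is the largest size of a set with no two vertices joined in both directions. The number $\theta$ is the least number of bidirected cliques that partition $V$.

In round $t$, the environment chooses $\ell_t:V\to[0,1]$, possibly depending on the past. The player chooses $I_t\in V$ and sees $\ell_t$ on $N^{\rm out}(I_t)$. For $T\ge2$, the regret is
$$R_T=\max_{i\in V}R_T(i),\qquad R_T(i)=\mathbf E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)\big).$$
We write $f(V')=\sum_{i\in V'}f(i)$ for $V'\subseteq V$. All hidden constants are universal.

**Definition 1 (Zimmert and Seldin, 2021).** Let $\Delta\in(0,1]$ and $C\ge0$. An environment satisfies a *$(\Delta,C)$ self-bounding constraint* if there is $i^*\in V$ such that every algorithm has
$$R_T\ge\Delta\,\mathbf E\big|\{t\le T:I_t\ne i^*\}\big|-C .$$

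The usual version with one gap per action contains this one as a special case, and implies it with the smallest gap. Stochastic environments with a unique best action satisfy it with $C=0$.

Let $\bar N=\min_i\mathbf E|\{t\le T:I_t\ne i\}|$. The guarantee that we examine is the following consequence of Ito et al. (2022, Theorem 4).

**Theorem 3 (Ito et al., 2022).** *For $T\ge K^3$, there is an algorithm with $R_T\le\hat c\max\{1,\bar N^{1/2}\}$ in every environment, where $\hat c=O(\sqrt{\alpha(\ln T)^3})$. Under a $(\Delta,0)$ self-bounding constraint it has $R_T=O(\alpha(\ln T)^3/\Delta)$.*

## 4 Preliminary

Follow-the-regularized-leader (FTRL) uses convex regularizers $\psi_t$, an exploration distribution $\mu$, and rates $\gamma_t\in(0,1/2]$. It computes
$$q_t=\arg\min_q\Big\{\sum_{s<t}\langle\hat\ell_s,q\rangle+\psi_t(q)\Big\},\qquad p_t=(1-\gamma_t)q_t+\gamma_t\mu,\tag{1}$$
where $q$ ranges over distributions on $V$. It then draws $I_t\sim p_t$ and sets
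$$\hat\ell_t(i)=\frac{\ell_t(i)\mathbf 1[i\in N^{\rm out}(I_t)]}{P_t(i)},\qquad P_t(i)=p_t(N^{\rm in}(i)).$$
Let $D_t$ be the Bregman divergence of $\psi_t$, and let $\mathbf e_i$ be the point mass at $i$. Proofs not given in the main text are in Appendix A.

**Lemma 1 (standard; cf. Ito et al., 2022, Lemma 1).** *For every $i\in V$,*
$$R_T(i)\le\mathbf E\Big[\sum_{t=1}^T(\gamma_t+Z_t)+\psi_{T+1}(\mathbf e_i)-\psi_1(q_1)\Big],$$
*where $Z_t=\langle\hat\ell_t,q_t-q_{t+1}\rangle-D_t(q_{t+1},q_t)+\psi_t(q_{t+1})-\psi_{t+1}(q_{t+1})$.*

The next lemma collects known consequences of Turán-type inequalities. For its second part, see also Harutyunyan et al. (2018).

**Lemma 2.** *(i) For every distribution $q$ and every $x\ge0$, the looped vertices $i$ with $q(N^{\rm in}(i))\le x$ have total $q$-mass at most $2\alpha x$.*

*(ii) There is a distribution $\mu$ with $\mu(N^{\rm in}(i))\ge1/(4\alpha)$ for all $i\in V$.*

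The parameter $M$ enters our analysis through the following lemma.

**Lemma 3.** *Let $w_1,\dots,w_T:V\to[0,\infty)$ vanish outside the looped vertices, and put $\lambda_{t+1}(i)=\sum_{s\le t}w_s(N^{\rm out}(i))$. For every $v\ge0$,*
$$\sum_{(t,i):\ \lambda_{t+1}(i)\le v}w_t(i)\le Mv .$$

*Proof.* Start with the pairs $(t,i)$ in the sum that have $w_t(i)>0$. Repeatedly select a remaining pair $(t,i)$ with the largest $t$, and delete every remaining pair $(s,j)$ with $j\in N^{\rm out}(i)$. The deleted pairs include $(t,i)$. They all have $s\le t$, so their total weight is at most $\lambda_{t+1}(i)\le v$.

The selected vertices are distinct, and none has an edge to one selected later. They form an acyclic set, so there are at most $M$ steps. ∎

## 5 Lower bound

Fix integers $1\le\alpha<M\le K$, and put
$$J=\big\lfloor\sqrt{(M-1)/\alpha}\big\rfloor,\qquad m=\big\lfloor\sqrt{(K-1)/\alpha}\big\rfloor .$$
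Choose a vertex $o$. Partition the other vertices into *blocks* $V_{c,a}$, for $c\in[\alpha]$ and $a\in[J]$, each of size at least $m$. Put an edge from every vertex to $o$. Whenever $a\le a'$, put an edge from every vertex of $V_{c,a}$ to every vertex of $V_{c,a'}$.

This graph has all self-loops, and it consists of $\alpha J+1\le M$ cliques. While there are fewer than $M$ cliques, split one into two nonempty parts and delete the edges from the second part to the first. The blocks keep their original meaning. Call the result $G_{\alpha,M,K}$.

Its independence number is $\alpha$. One vertex from each clique gives an acyclic set, so its largest acyclic set and its smallest clique cover both have size $M$. The property we will use is that $V_{c,a}$ can be observed only from
$$V_{c,\le a}=V_{c,1}\cup\dots\cup V_{c,a}.$$

**Theorem 4.** *Let $0<\Delta\le1/80$ and $\Gamma=\Lambda_\Delta\ln(eK/\alpha)$. Suppose that $\Gamma/\Delta\le B\le\Delta T/8$. On $G_{\alpha,M,K}$ there is an oblivious environment with a $(\Delta,0)$ self-bounding constraint in which*
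$$R_T=\Omega\Big(\frac{\alpha\Gamma}{\Delta}\ln\frac{\Delta T}{B}\Big)$$
*for every algorithm that has $R_T\le B$ on all fixed loss sequences.*

The algorithm may know all the parameters. Taking $B=T^{3/4}$ gives Theorem 1.

We now construct the environment. Let $S=2^{d-1}$ be the largest power of two with $S\le\min\{\sqrt J,1/(80\Delta)\}$. Then $d\ge1$ and $dS\le S^2\le J$. Set
$$h=\frac{\Delta S}{d},\qquad \tau=10^{-4}\ln\Big(1+\frac m{16}\Big),\qquad n=\Big\lfloor\frac{B}{\Delta S}\Big\rfloor+1,\qquad \kappa=\Big\lfloor\log_2\frac{T}{Sn}\Big\rfloor .$$
These choices give $h\le1/80$ and $B<\Delta Sn\le2B$. We also have $4J^2\ge M/\alpha$, $4m^2\ge K/\alpha$, $d\le2\Lambda_\Delta$ and $\tau\le10^{-4}\ln(eK/\alpha)$. Consequently,
$$d=\Theta(\Lambda_\Delta),\qquad \tau=\Theta(\ln(eK/\alpha)),\qquad \frac{\tau d}{\Delta}\le\frac B4,\qquad \kappa\ge\frac12\log_2\frac{\Delta T}{B}.\tag{2}$$

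Divide the first $Sn(2^\kappa-1)\le T$ rounds into epochs $k=0,\dots,\kappa-1$. Epoch $k$ consists of $S$ *slots* of $2^kn$ rounds each. It is *active* if its residue $j=k\bmod 2d$ is less than $d$. At least half of the epochs are active.

For a round $t$ in slot $s\in[S]$ of an active epoch with residue $j$, define
$$g_t(a)=\frac{h\,\mathbf 1[a\le(j+1)S]}{\max\{1,\ a-jS-s+1\}}.\tag{3}$$
In all other rounds put $g_t=0$. Each $g_t$ is nonincreasing in $a$, and $g_t(J+1)=0$.

In the *base environment*, all losses are independent Bernoulli variables. Action $o$ has mean $1/2$, and each action in $V_{c,a}$ has mean $1/2+\Delta+g_t(a)$ in round $t$. Definition 1 holds with $i^*=o$ and $C=0$. Write $\Pr_0$ and $\mathbf E_0$ for probability and expectation in this environment.

A *target* is a triple $(c,k,a)$ such that $c\in[\alpha]$, epoch $k$ is active with residue $j$, and $a=jS+a'$ for an integer $a'\in(S/2,S]$. There are at least $\alpha\kappa S/4$ targets. The *window* $\mathcal T$ of a target consists of the first $a'$ slots of epoch $k$. For a fixed target, write
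$$A=\Delta S2^kn>B,\qquad X=\sum_{t\in\mathcal T}g_t(a)^2\,\mathbf 1[I_t\in V_{c,\le a}].$$

**Lemma 4.** *Every target satisfies the following.*

1. *For $t\in\mathcal T$, we have $g_t(a)\ge\Delta/d$ and $g_t(a)-g_t(a+1)\ge g_t(a)^2/(2h)$.*
2. *$A/2\le\sum_{t\in\mathcal T}g_t(a)\le A$.*
3. *$\sum_{t\le\max\mathcal T}(\Delta+g_t(a))\le4A$.*

*Proof.* In slot $s\le a'$, put $r=a'-s+1\in[S]$. Then $g_t(a)=h/r$ and $g_t(a+1)\le h/(r+1)$, which proves part 1.

The sum in part 2 equals $(A/d)\sum_{r=1}^{a'}1/r$. The harmonic sum lies in $[d/2,d]$ because $2^{d-2}<a'\le2^{d-1}$.

For part 3, fewer than $2^{k+1}Sn$ rounds have passed by the end of epoch $k$, so the terms $\Delta$ contribute at most $2A$. The window contributes at most $A$ more. The $j$ epochs just before epoch $k$ have $g_t(a)=0$ by (3), and the $d$ epochs before those, if they exist, are inactive. Any other contribution therefore comes from epochs of index less than $k-d$. These contain at most $2^{k-d}Sn=2^{k-1}n$ rounds, each contributing at most $h\le\Delta S$, for a total of at most $A/2$. ∎

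Fix $m$ actions in $V_{c,a}$. For each such action $i$, define an *alternative environment*, with law $\Pr_i$, by two changes to the base environment. During $\mathcal T$, lower the mean of $i$ by $40g_t(a)\le1/2$. After $\mathcal T$, set all losses to zero. A second-moment argument shows that the change is hard to detect while $X$ is small.

**Lemma 5.** $\displaystyle\frac1m\sum_i\Pr_i[X\le\tau]\ge\Pr_0[X\le\tau]-\frac14 .$

**Proposition 1.** *If $R_T\le B$ on all fixed loss sequences, then every target has $\mathbf E_0X\ge\tau/4$.*

*Proof.* By averaging over loss sequences, $R_T(i)\le B$ in alternative $i$. Until the window ends, every action other than $i$ has mean at least $1/2$. Part 3 of Lemma 4 therefore gives
$$B\ge R_T(i)\ge40\,\mathbf E_i\sum_{t\in\mathcal T}g_t(a)\mathbf 1[I_t\ne i]-4A .$$
On the event $X\le\tau$, part 1 and (2) imply
$$\sum_{t\in\mathcal T}g_t(a)\mathbf 1[I_t=i]\le\frac{\tau d}{\Delta}\le\frac A4 .$$
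With part 2, this yields $A>B\ge10A\Pr_i[X\le\tau]-4A$. Hence $\Pr_i[X\le\tau]<1/2$ for every $i$, and Lemma 5 gives $\Pr_0[X>\tau]\ge1/4$. ∎

*Proof of Theorem 4.* Playing in $V_{c,a_0}$ costs at least
$$g_t(a_0)=\sum_{a=a_0}^J\big(g_t(a)-g_t(a+1)\big)$$
more than playing $o$, in expectation. Thus, in the base environment,
$$R_T\ge\mathbf E_0\sum_{t,c,a}\big(g_t(a)-g_t(a+1)\big)\mathbf 1[I_t\in V_{c,\le a}].$$
All summands are nonnegative, and different targets involve disjoint sets of triples $(t,c,a)$. By part 1 of Lemma 4 and Proposition 1,
$$R_T\ge\frac1{2h}\sum_{\text{targets}}\mathbf E_0X\ge\frac{d}{2\Delta S}\cdot\frac{\alpha\kappa S}{4}\cdot\frac\tau4=\frac{\alpha d\tau\kappa}{32\Delta}.$$
The theorem follows from (2). ∎

**Corollary 1.** *(i) Let $M=K=\lfloor T^{1/3}\rfloor$ and $\alpha\le\sqrt K$, with $T$ large. If an algorithm for $G_{\alpha,M,K}$ has $R_T\le\hat c\max\{1,\bar N^{1/2}\}$ in every environment, then $\hat c=\Omega(\sqrt{\alpha(\ln T)^3})$. The coefficient in Theorem 3 is therefore optimal.*

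*(ii) If $1\le\alpha<M\le K$ and $T\ge10^5K^3$, the minimax regret on $G_{\alpha,M,K}$ is $\Omega(\sqrt{\alpha\Lambda_0T\ln(eK/\alpha)})$.*

*Proof.* (i) The claim is immediate if $\hat c>T^{1/4}$. Otherwise, Theorem 4 applies with $B=T^{3/4}$ and $\Delta=T^{-1/5}$, and gives $R_T=\Omega(\alpha(\ln T)^3/\Delta)$ in the base environment. In that environment $\bar N\le R_T/\Delta$, so $R_T\le\max\{\hat c,\hat c^2/\Delta\}$. Comparing the two bounds proves the claim.

(ii) Put $\Gamma_0=\Lambda_0\ln(eK/\alpha)$ and $\Delta=\sqrt{8\alpha\Gamma_0/T}$. Since $\alpha\Gamma_0\le\alpha\ln^2(eK/\alpha)\le3K/2$, we have $\Delta\le1/(80K)$ and hence $\Gamma=\Gamma_0$. Take $B=\Delta T/8=\alpha\Gamma_0/\Delta$. Either some loss sequence causes regret greater than $B$, or Theorem 4 gives regret $\Omega(B)$. ∎

## 6 Upper bound

Put $L=\max\{2,\ln K\}$ and $b=1/L$. We run (1) with the distribution $\mu$ of Lemma 2 and the regularizers
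$$\psi_t(q)=\bar\beta_t\phi(1)-\sum_{i\in V}\beta_t(i)\phi(q(i)),\qquad \phi(x)=\frac{x^{1-b}}{b(1-b)},\qquad \beta_t(i)=\bar\beta_t+\lambda_t(i).\tag{4}$$
Initially $\bar\beta_1=32\alpha$ and $\lambda_1=0$. Every $q_t$ has full support because $\phi'(0+)=\infty$.

After computing $q_t$, let $U_t=\{i:q_t(i)\le1/2\}$ and set
$$u_t=\max\Big\{q_t(U_t),\Big(\frac{16\alpha}{\bar\beta_t}\Big)^{\frac1{1-b}}\Big\},\qquad \gamma_t=\frac{16\alpha u_t^b}{\bar\beta_t},\qquad \nu_t=1+\ln\min\Big\{\frac M\alpha,\frac{u_t}{\gamma_t}\Big\}.\tag{5}$$
Then $u_t\le1$ and $\gamma_t\le\min\{1/2,u_t\}$. Moreover, in every round either $u_t=q_t(U_t)$ or $u_t=\gamma_t$.

The rarely observed actions and their weights are
$$W_t=\Big\{i\text{ looped}:P_t(i)<\frac{u_t}{4M}\Big\},\qquad w_t(i)=\frac{q_t(i)\mathbf 1[i\in W_t]}{L\beta_t(i)P_t(i)^{2-2b}}.\tag{6}$$
The updates are
$$\bar\beta_{t+1}=\bar\beta_t+\frac{\gamma_t\nu_t}{Lu_t^{1-b}},\qquad \lambda_{t+1}(j)=\lambda_t(j)+w_t(N^{\rm out}(j)).\tag{7}$$

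**Theorem 5.** *On every strongly observable graph, the algorithm defined by (1) and (4)–(7) has the following guarantees.*

1. *In every environment, $R_T=O(\sqrt{\alpha L\Lambda_0T})$.*
2. *Under a $(\Delta,0)$ self-bounding constraint, $R_T=O(\alpha L\Lambda_\Delta\ln T/\Delta)$.*
3. *Under a $(\Delta,C)$ self-bounding constraint, $R_T=O(\mathcal R+\sqrt{C\mathcal R})$, where $\mathcal R=\alpha L\Lambda_0\ln T/\Delta$.*

The proof uses only that $\alpha\le M$ are upper bounds on the two graph parameters. For example, one may take $M=K$, or the size of any known clique cover that has at least $\alpha$ parts.

We first record some properties of the parameters.

**Lemma 6.** *In every round the following hold.*

1. *For all $i$, $P_t(i)\ge\gamma_t/(4\alpha)=4u_t^b/\bar\beta_t$. The looped vertices with $P_t(i)\le x$ have $q_t$-mass at most $4\alpha x$.*
2. *For $i\in W_t$, $N^{\rm in}(i)\subseteq U_t$. Moreover, $q_t(W_t)\le(\alpha/M)\,q_t(U_t)$.*
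3. *$\bar\beta_{t+1}-\bar\beta_t\le1/L$ and $w_t(V)\le2\alpha/L$.*

The cost of a rarely observed action is measured by
$$\sigma_t(i)=LP_t(i)^{1-b}w_t(i)=\frac{q_t(i)\mathbf 1[i\in W_t]}{\beta_t(i)P_t(i)^{1-b}}.\tag{8}$$

**Lemma 7.** $\displaystyle R_T\le\mathbf E\sum_{t=1}^T\big(16\gamma_t\nu_t+28\sigma_t(V)\big)+174\alpha L .$

We bound the two sums separately on every sample path. Write $Q=\sum_{t=1}^Tq_t(U_t)$.

**Proposition 2.** *For every $\varepsilon\in(0,1]$,*
$$\sum_{t=1}^T\gamma_t\nu_t\le\min\Big\{8\sqrt{\alpha L\Lambda_0T},\ \ \varepsilon Q+\frac{96\alpha L\Lambda_\varepsilon\ln(1+T)}{\varepsilon}\Big\}.$$

*Proof.* Fix $v>0$. By (7), $\gamma_t\nu_t\le L(\bar\beta_{t+1}-\bar\beta_t)$. Each increment of $\bar\beta_t$ is at most $\bar\beta_1$, so the rounds with $\bar\beta_t\le v$ contribute at most $Lv$. By (5), the other rounds contribute at most $16\alpha\Lambda_0T/v$. Minimizing over $v$ gives the first bound.

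For the second, put $r_t=(\bar\beta_{t+1}-\bar\beta_t)/\bar\beta_t\le1$ and $x_t=u_t/\gamma_t\ge1$. Equations (5) and (7) give
$$\gamma_t\nu_t=16\alpha L\,r_tx_t,\qquad \sum_tr_t\le2\ln\frac{\bar\beta_{T+1}}{\bar\beta_1}\le2\ln(1+T).$$
The rounds with $\gamma_t\nu_t\le\varepsilon q_t(U_t)$ contribute at most $\varepsilon Q$. It suffices to show that every other round has $x_t\le3\Lambda_\varepsilon/\varepsilon$.

This is clear if $x_t=1$. Otherwise $u_t=q_t(U_t)$, and so $x_t<\nu_t/\varepsilon$. Since $\nu_t\le1+\ln x_t\le2\sqrt{x_t}$, we obtain $x_t<4/\varepsilon^2$. Then (5) gives $\nu_t\le3\Lambda_\varepsilon$, and hence $x_t\le3\Lambda_\varepsilon/\varepsilon$. ∎

The next proposition shows that all the rarely observed actions together cost no more than a constant number of scales.

**Proposition 3.**
$$\sum_{t=1}^T\sigma_t(V)\le\min\Big\{10\sqrt{\alpha LT},\ \sqrt{2\alpha LQ\lceil\log_2T\rceil}\Big\}.$$

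*Proof.* Part 3 of Lemma 6 gives $\lambda_{t+1}(i)\le\beta_t(i)$. By Lemma 3,
$$\sum_{(t,i):\ \beta_t(i)\le v}w_t(i)\le Mv\qquad\text{for all }v\ge0.\tag{9}$$

For the first bound, group the pairs $(t,i)$ with $i\in W_t$ by the integer $j\ge0$ for which $P_t(i)\in(\rho/2,\rho]$, where $\rho=2^{-j}/(4M)$. Fix a group and a number $v>0$. By (9) and the first expression in (8), the pairs with $\beta_t(i)\le v$ contribute at most $L\rho^{1-b}Mv$. By the second expression and part 1 of Lemma 6, the other pairs contribute at most $8\alpha T\rho^b/v$. Minimizing over $v$ bounds the contribution of the group by $\sqrt{8\alpha LT2^{-j}}$. Summing over $j$ gives the first bound.

For the second bound, part 3 of Lemma 6 shows that $32\alpha\le\beta_t(i)\le32\alpha T$ for $t\le T$. Cover this range by $\lceil\log_2T\rceil$ intervals of the form $[v/2,v]$ and apply (9) to each. This gives
$$\sum_{t,i}\frac{w_t(i)}{\beta_t(i)}\le2M\lceil\log_2T\rceil .$$
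Multiplying the two expressions in (8) gives $\sigma_t(i)^2=Lq_t(i)w_t(i)/\beta_t(i)$. The Cauchy–Schwarz inequality and part 2 of Lemma 6 now yield
$$\Big(\sum_t\sigma_t(V)\Big)^2\le L\sum_tq_t(W_t)\sum_{t,i}\frac{w_t(i)}{\beta_t(i)}\le L\cdot\frac{\alpha Q}{M}\cdot2M\lceil\log_2T\rceil .\qquad ∎$$

*Proof of Theorem 5.* Lemma 7 and the first bounds in Propositions 2 and 3 give $R_T=O(\sqrt{\alpha L\Lambda_0T}+\alpha L)$. Part 1 follows because $R_T\le T$ and $\min\{T,\alpha L\}\le\sqrt{\alpha LT}$.

The second bounds, with the AM–GM inequality, give a universal constant $c_1\ge1$ such that
$$R_T\le c_1\Big(\varepsilon\,\mathbf EQ+\frac{\alpha L\Lambda_\varepsilon\ln T}{\varepsilon}\Big)\qquad\text{for all }\varepsilon\in(0,1].\tag{10}$$
For any $i^*$, we have $q_t(U_t)\le2(1-q_t(i^*))\le4(1-p_t(i^*))$. A $(\Delta,C)$ constraint therefore implies $\Delta\,\mathbf EQ\le4(R_T+C)$. Choose $\varepsilon=\eta\Delta/(8c_1)$ with $\eta\in(0,1]$. Rearranging (10) gives
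$$R_T\le\eta C+\frac{16c_1^2\,\alpha L\Lambda_\varepsilon\ln T}{\eta\Delta}.$$
For part 2, take $\eta=1$ and use $\Lambda_\varepsilon\le\Lambda_\Delta+\ln(8c_1)$. For part 3, take $\eta=\min\{1,\sqrt{\mathcal R/C}\}$ and use $\Lambda_\varepsilon\le\Lambda_0$. ∎

## A Omitted proofs

### A.1 Proof of Lemma 1

Let $F_t$ be the objective in (1). Optimality of $q_t$ gives $F_t(q_{t+1})\ge F_t(q_t)+D_t(q_{t+1},q_t)$. Hence
$$\langle\hat\ell_t,q_t\rangle\le F_{t+1}(q_{t+1})-F_t(q_t)+Z_t .$$
Sum over $t$ and use $F_{T+1}(q_{T+1})\le F_{T+1}(\mathbf e_i)$. The lemma follows on taking expectations, because $\hat\ell_t$ is conditionally unbiased and $\langle\ell_t,p_t-q_t\rangle\le\gamma_t$. ∎

### A.2 Proof of Lemma 2

Let $V'$ be a set of looped vertices. The theorem of Motzkin and Straus (1965) states that $\sum q(i)q(j)\ge q(V')^2/\alpha$, where the sum runs over ordered pairs in $V'$ that are equal or adjacent in some direction. Each such product is covered by one of the two orientations of the pair, so
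$$\sum_{i\in V'}q(i)\,q(N^{\rm in}(i))\ge\frac{q(V')^2}{2\alpha}.\tag{11}$$
For the set in (i), the left side is at most $x\,q(V')$. This proves (i).

For (ii), consider the bilinear payoff $\sum_iq(i)\mu_0(N^{\rm in}(i))$, where $q$ is a distribution on the looped vertices. By (11), the response $\mu_0=q$ earns at least $1/(2\alpha)$. The minimax theorem gives a single $\mu_0$ with $\mu_0(N^{\rm in}(i))\ge1/(2\alpha)$ for all looped $i$. If no vertex is looped, choose $\mu_0$ arbitrarily.

Let $\mu$ be the average of $\mu_0$ and the uniform distribution. Looped vertices have $\mu(N^{\rm in}(i))\ge1/(4\alpha)$, and the others have $\mu(N^{\rm in}(i))\ge(1-1/K)/2\ge1/4$. ∎

### A.3 Proof of Lemma 5

Let $X_t$ be the part of the sum $X$ up to round $t$. It is determined by $I_1,\dots,I_t$. For $t\in\mathcal T$, define $\xi_t(i)$ as follows. If $i\in N^{\rm out}(I_t)$ and $X_t\le\tau$, let $1+\xi_t(i)$ be the likelihood ratio of the observed value $\ell_t(i)$ under alternative $i$ against the base environment. Otherwise let $\xi_t(i)=0$. Put $Y_i=\prod_{t\in\mathcal T}(1+\xi_t(i))$.

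On the event $X\le\tau$, the variable $Y_i$ is the likelihood ratio of the whole interaction up to the end of the window. Therefore
$$\Pr_i[X\le\tau]=\mathbf E_0\big[Y_i\mathbf 1[X\le\tau]\big].$$

Under $\Pr_0$, given the past and $I_t$, the variables $\xi_t(i)$ are independent across $i$ and have mean zero. Thus $\mathbf E_0Y_i=1$, and $\mathbf E_0Y_iY_{i'}=1$ for $i\ne i'$.

Every base mean $\pi$ lies in $[1/2,3/4]$. The $\chi^2$-divergence of one changed observation is therefore $(40g_t(a))^2/(\pi(1-\pi))\le10^4g_t(a)^2$. Since $i$ is observed only from $V_{c,\le a}$, the conditional second moment of $\xi_t(i)$ is at most
$$\zeta_t=10^4(X_t-X_{t-1})\mathbf 1[X_t\le\tau].$$
The partial products of $(1+\xi_t(i))^2e^{-\zeta_t}$ form a supermartingale, and $\sum_t\zeta_t\le10^4\tau$ on every path. Hence $\mathbf E_0Y_i^2\le e^{10^4\tau}=1+m/16$.

It follows that $\mathbf E_0(m^{-1}\sum_iY_i-1)^2\le1/16$. Thus $\mathbf E_0|m^{-1}\sum_iY_i-1|\le1/4$, which proves the lemma. ∎

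### A.4 Proof of Lemma 6

We omit the index $t$. Part 1 follows from Lemma 2, since $p\ge\gamma\mu$ and $p\ge q/2$.

For part 2, a vertex $j\notin U$ has $p(j)>1/4\ge u/(4M)$, so it is not an in-neighbor of any vertex in $W$. If $u=\gamma$, part 1 gives $P(i)\ge u/(4M)$ for all $i$, so $W$ is empty. If $u=q(U)$, part 1 gives $q(W)\le\alpha q(U)/M$.

For part 3, the inequality $1+\ln x\le x$ gives $\gamma\nu\le u$, so the increment of $\bar\beta$ is at most $u^b/L\le1/L$. Put $x_0=4u^b/\bar\beta$. Writing $P(i)^{-2}=\int_{P(i)}^\infty2x^{-3}\,dx$ and using part 1, we obtain
$$\sum_{i\in W}\frac{q(i)}{P(i)^2}\le\int_{x_0}^\infty2x^{-3}\cdot4\alpha x\,dx=\frac{2\alpha\bar\beta}{u^b}.$$
Since $P(i)\le u$ on $W$, it follows that $w(V)\le\frac{u^{2b}}{L\bar\beta}\cdot\frac{2\alpha\bar\beta}{u^b}\le\frac{2\alpha}{L}$. ∎

### A.5 Proof of Lemma 7

We use two elementary inequalities. First, Hölder's inequality and $K^b\le e$ give
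$$\sum_{j\in V'}\phi(q(j))\le2eL\,q(V')^{1-b}\qquad\text{for }V'\subseteq V.\tag{12}$$
Second, let $D$ be the Bregman divergence of $-\phi$. For $x,x',\beta>0$ and $yx^b\ge-\beta/2$,
$$y(x-x')-\beta D(x',x)\le\frac{2x^{1+b}y^2}{\beta}.\tag{13}$$
To prove (13), let $F(y)$ be the maximum of its left side over $x'$. The maximizer is $x'=x(1+byx^b/\beta)^{-1/b}$. Thus $F(0)=F'(0)=0$, and throughout the stated range of $y$,
$$F''(y)=\frac{x^{1+b}}{\beta}\Big(1+\frac{byx^b}{\beta}\Big)^{-(1+b)/b}\le\frac{4x^{1+b}}{\beta}.$$
The last step uses Bernoulli's inequality, $(1-b/2)^{(1+b)/b}\ge(1-b)/2\ge1/4$. Taylor's theorem gives (13).

Now fix a round and omit $t$. Write $q'=q_{t+1}$, $\bar\delta=\bar\beta_{t+1}-\bar\beta_t$ and $\delta(j)=\beta_{t+1}(j)-\beta_t(j)$. By Lemma 6,
$$L\delta(j)\le3\alpha\le\bar\beta/4.\tag{14}$$
The set $V\setminus U$ is either empty or a single vertex $i^\circ$. In the first case put $z=0$. In the second put $z=\hat\ell(i^\circ)$, and note that $\delta(i^\circ)=\bar\delta$ by part 2 of Lemma 6.

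**The change of regularizer.** Put $\Pi=\sum_{j\in U}\delta(j)\phi(q(j))$. Since $\phi$ is increasing and concave,
$$\psi_t(q')-\psi_{t+1}(q')\le\sum_{j\in U}\delta(j)\phi(q'(j))\le\Pi+\sum_{j\in U}L\delta(j)q(j)^{-b}\big(q'(j)-q(j)\big).$$
By (7), (8), (12) and $q(N^{\rm in}(i))\le2P(i)$,
$$\Pi=\bar\delta\sum_{j\in U}\phi(q(j))+\sum_{i\in W}w(i)\sum_{j\in N^{\rm in}(i)}\phi(q(j))\le2e\gamma\nu+4e\sigma(V).\tag{15}$$

**The one-round bound.** For $j\in U$, put $y(j)=\hat\ell(j)-z-L\delta(j)q(j)^{-b}$. Subtracting $z$ from every coordinate of $\hat\ell$ leaves $\langle\hat\ell,q-q'\rangle$ unchanged and makes coordinate $i^\circ$ zero. Hence
$$Z_t\le\Pi+\sum_{j\in U}\Big[y(j)\big(q(j)-q'(j)\big)-\beta(j)D\big(q'(j),q(j)\big)\Big].$$
Part 1 of Lemma 6 gives $z\le\bar\beta/(4u^b)$, and $q(j)\le u$ on $U$. Together with (14), this shows that $y(j)q(j)^b\ge-\beta(j)/2$, so (13) applies. Since $\hat\ell(j)$ and $z$ are nonnegative,
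$$y(j)^2\le2\hat\ell(j)^2+2z^2+2L^2\delta(j)^2q(j)^{-2b}.$$
By (14) and $Lx^{1-b}\le\phi(x)$, the last of these terms contributes at most $\Pi$ in total. Therefore
$$Z_t\le2\Pi+4\sum_{j\in U}\frac{q(j)^{1+b}}{\beta(j)}\big(\hat\ell(j)^2+z^2\big).\tag{16}$$

**The variance terms.** Given the past and $\ell_t$, the expectation of $\hat\ell(j)^2$ is at most $1/P(j)$. We split the conditional expectation of the sum in (16) into four parts. In the last three we use $q(j)^b/\beta(j)\le u^b/\bar\beta$.

- The terms $\hat\ell(j)^2$ with $j\in W$ contribute at most $\sqrt2\,\sigma(V)$, because $q(j)\le2P(j)$.
- Looped vertices $j\in U\setminus W$ have $P(j)\ge x_1$, where $x_1=\max\{u/(4M),\gamma/(4\alpha)\}=ue^{1-\nu}/(4\alpha)$. By part 1 of Lemma 6,
$$\sum_j\frac{q(j)}{P(j)}\le\int_{x_1}^\infty\frac{\min\{4\alpha x,u\}}{x^2}\,dx=4\alpha\nu .$$
Their terms $\hat\ell(j)^2$ contribute at most $4\alpha\nu u^b/\bar\beta$.
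- Vertices $j\in U$ that are not looped have $P(j)\ge(1-q(j))/2\ge1/4$. Their terms $\hat\ell(j)^2$ contribute at most $4u^b/\bar\beta$.
- If $i^\circ$ exists, then $P(i^\circ)\ge1/4$ when it is looped, and $P(i^\circ)\ge q(U)/2$ otherwise. The terms $z^2$ contribute at most $4u^b/\bar\beta$.

The last three parts sum to at most $(4\alpha\nu+8)u^b/\bar\beta\le\gamma\nu$. By (15) and (16), the conditional expectation of $Z_t$ is at most
$$(4+4e)\gamma\nu+(4\sqrt2+8e)\sigma(V)\le15\gamma\nu+28\sigma(V).$$

Finally, $\psi_{T+1}(\mathbf e_i)=-\lambda_{T+1}(i)\phi(1)\le0$, and (12) gives $-\psi_1(q_1)\le64e\alpha L\le174\alpha L$. Substituting these bounds into Lemma 1 and using $\nu_t\ge1$ completes the proof. ∎
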